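\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Hierarchical Neyman-Pearson Classification without Sample Splitting: Exact Error Control and Optimal Risk}
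\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a disease is graded by severity, the most harmful errors place a patient in a category that is too mild. Hierarchical Neyman-Pearson (H-NP) classification keeps each such under-classification error below a chosen level with high probability and minimizes the remaining error. The existing algorithm needs held-out data and can stay far from the optimum even with an unlimited sample. We remove both limitations. For any learning method and any number $K$ of classes, one randomly timed pass through the sample gives a randomized classifier whose under-classification errors are bounded by independent beta variables. These are exactly the variables that would arise in binary problems if the scores were given and all the data were spent on thresholds. We prove an oracle inequality for this classifier. Under regularity conditions, its excess risk has the smallest asymptotic constant that a valid procedure can achieve. For a hypothesis class of dimension $d$ and $N$ observations, we also determine the minimax rate. When the constraints have bounded marginal costs, $d$ and $K$ enter additively, giving $\sqrt{(d+K)/N}$ in place of the rate $\sqrt{dK/N}$ obtained by treating each constraint separately.
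\end{abstract}

\section{Introduction}

Patients with COVID-19, cancer or dementia are commonly sorted into ordered severity categories. Underestimating severity can deprive a patient of care, while overestimating it is usually less harmful. Wang, Wang, Li and Tong (2024) formalized this asymmetry as hierarchical Neyman-Pearson (H-NP) classification. The classes $1,\ldots,K$ run from most to least severe. For each $i<K$, the rate at which class $i$ receives a label larger than $i$ must be at most $\alpha_i$, except on an event of probability $\delta_i$ over the training sample. Subject to these constraints, the remaining error should be as small as possible.

Their umbrella algorithm, implemented by Yang et al.\ (2026), trains scores on one part of the sample, bounds thresholds on a second part, and compares a grid of thresholds on a third. Three questions remain. Must the scarce observations from severe classes be divided between learning and error control? Can a procedure with finite-sample control approach the oracle, and how closely? How does the difficulty grow with the number of classes? The second question is not settled by improving the score estimates: Section~\ref{sec:setup} shows that thresholding even the true scores can miss the oracle by a constant.

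We answer these questions with a sequential algorithm. Each observation receives an independent uniform arrival time. On arrival it is classified, and then it joins the training set. The learner is refitted with target levels given by the ratio of the errors still allowed to the observations still to come. The output is the time average of the fitted classifiers.

First, the population errors of such an average are bracketed by order statistics of independent uniform variables, however the learner uses the past (Theorem~\ref{thm:order}). This gives exact finite-sample control with no held-out data (Theorem~\ref{thm:valid}). Second, the algorithm satisfies an oracle inequality with no margin condition (Theorem~\ref{thm:oracle}), and under regularity conditions it is asymptotically efficient among valid procedures (Theorem~\ref{thm:eff}). Third, the complexity of the hypothesis class is paid once for the whole sample, and a lower bound shows that the resulting rate is optimal (Theorem~\ref{thm:minimax}). To our knowledge, these are the first optimality results for H-NP classification. Theorems~\ref{thm:order} and~\ref{thm:valid} appear to be new even for two classes.

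\subsection{Error control in the Neyman-Pearson paradigm}

For two classes, Tong, Feng and Li (2018) threshold a trained score at an order statistic of a held-out sample. Splitting has been avoided asymptotically for Gaussian linear discriminant analysis (Wang, Xia, Bao and Tong, 2024) and for empirically optimized linear rules (Huang, 2026). For several classes, Tian and Feng (2025) use Lagrangian duality to approach the oracle, with constraints that hold only asymptotically. General methods for controlling several risks, such as those of Angelopoulos et al.\ (2025) and Joshi et al.\ (2026), calibrate a fitted model on held-out data.

Learning-theoretic analyses charge each constraint its own uniform deviation, either as a violation or as a safety margin (Scott and Nowak, 2005; Rigollet and Tong, 2011; Chamon and Ribeiro, 2020). For a hypothesis class of dimension $d$ and a class of size $n_i$, the charge is of order $\sqrt{d/n_i}$. Minimax results are available for one or two constraints (Kalan and Kpotufe, 2024; Kalan, Deng and Hamidi, 2026). With $K$ classes of similar size, the charge becomes $\sqrt{dK/N}$. We show that it can be too large by a factor of $\sqrt K$. An additive dependence on $d$ and $K$ is known in multi-distribution learning (Haghtalab, Jordan and Zhao, 2022; Zhang et al., 2024), where the learner chooses which distribution to sample next. Here the sample is fixed.

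\subsection{Sequential validation and tolerance regions}

Testing on each observation before training on it is the progressive validation of Blum, Kalai and Langford (1999). Its guarantees usually come from martingale inequalities (Cesa-Bianchi, Conconi and Gentile, 2004); a recent finite-sample bound for a mixture of sequentially fitted models appears in Appendix A.8 of arXiv:2612.42377. Exact beta laws come from a different tradition, that of tolerance limits and statistically equivalent blocks (Wilks, 1941; Tukey, 1947; Fraser, 1951). Theorem~\ref{thm:order} joins the two, in the spirit of the random time change for point processes (Papangelou, 1972). Our rule for updating the target levels is the re-solving rule of revenue management and online linear programming (Jasin and Kumar, 2012; Li and Ye, 2022). Mixing classifiers to meet several constraints is also standard (Agarwal et al., 2018).

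Section~\ref{sec:method} presents the algorithm and its general theory. Section~\ref{sec:app} applies the theory to empirical risk minimization and to Gaussian plug-in rules. All proofs are in the appendices.

\section{H-NP classification without sample splitting}\label{sec:method}

\subsection{Under-classification errors and the oracle}\label{sec:setup}

Write $[K]=\{1,\ldots,K\}$ and $m=K-1$. We observe independent variables $X_{ij}\sim P_i$ for $i\in[K]$ and $j\in[n_i]$. The class sizes are fixed, $N=\sum_i n_i$, and the class weights are $\pi_i=n_i/N$. A classifier $\phi$ may be randomized, assigning label $j$ to $x$ with probability $\phi(j\mid x)$. Its errors, averaged over this randomization, are
\[
R_i(\phi)=P_i(\phi(X)>i)\quad (i\in[m]),\qquad
R^c(\phi)=\sum_{i=1}^K\pi_iP_i(\phi(X)<i).
\]
Let $R=(R_1,\ldots,R_m)$. Inequalities, minima, absolute values and positive parts of vectors are taken coordinatewise. Suprema and selected minimizers are assumed measurable. Given $\alpha_i\in(0,1)$ and $\delta_i\in(0,1/2]$, a procedure with output $\hphi$ is \emph{valid} if
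\begin{equation}\label{eq:valid}
\IP\big(R_i(\hphi)>\alpha_i\big)\le\delta_i\quad\text{for all } i\in[m]\text{ and all }P_1,\ldots,P_K.
\end{equation}

Let $\cH$ be a class of deterministic classifiers that is closed under capping: $h\in\cH$ implies $\min(h,i)\in\cH$ for all $i\in[K]$. It may consist of all measurable classifiers. Let $\cC$ be the set of finite mixtures of its members. The oracle value at levels $a\ge0$ is
\[
V(a)=\inf\{R^c(\phi):\phi\in\cC,\ R(\phi)\le a\}.
\]
The function $V$ is convex and nonincreasing, with values in $[0,1]$. A \emph{multiplier} at $a>0$ is the negative of a subgradient of $V$ at $a$. Equivalently, it is a vector $\mu\ge0$ such that
\begin{equation}\label{eq:mult}
R^c(\phi)+\mu\cdot(R(\phi)-a)\ge V(a)\quad\text{for all }\phi\in\cC.
\end{equation}
Taking $\phi\equiv1$ shows that $\mu\cdot a\le1$. Fix a multiplier $\lambda$ at $\alpha$, and define the Lagrangian gap and the \emph{excess risk} by
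\begin{align}
G(\phi)&=R^c(\phi)-V(\alpha)+\lambda\cdot(R(\phi)-\alpha),\notag\\
\cE(\phi)&=R^c(\phi)-V(\alpha)+\lambda\cdot(R(\phi)-\alpha)_+
=G(\phi)+\lambda\cdot(\alpha-R(\phi))_+.\label{eq:excess}
\end{align}
Both are nonnegative on $\cC$. The excess risk is at least $R^c(\phi)-V(\alpha)$, with equality when $\phi$ meets the constraints. As in Scott (2007), the added term prevents a procedure from profiting from its violations.

If $\cH$ is unrestricted and $P_i$ has density $f_i$, then $G$ is minimized by choosing the label $j$ with the smallest value of
\begin{equation}\label{eq:cost}
c_j(x)=\sum_{i<j}\lambda_if_i(x)+\sum_{i>j}\pi_if_i(x).
\end{equation}
This is the generalized Neyman-Pearson lemma. For $K=3$, label 1 is chosen when $\lambda_1f_1>\pi_2f_2+(\pi_3f_3-\lambda_2f_2)_+$, so the first decision depends on the second constraint. The default rule of Wang, Wang, Li and Tong (2024) instead makes this decision by thresholding the posterior probability of class 1.

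The difference can be large. Take three feature values, $\alpha_1=\alpha_2=0.05$, $\pi=(0.1,0.1,0.8)$, and
\[
P_1=(0.05,0.05,0.9),\qquad P_2=(1,0,0),\qquad P_3=(0.5,0.5,0).
\]
The posterior probability of class 1 increases across the three values. A feasible thresholding rule must give label 1 to the last two values and label 1 or 2 to the first, so $R^c\ge0.8$. The labeling $(1,3,1)$ is feasible and has $R^c=0.5$.

\subsection{Order statistics for an arbitrary learning method}

Give the observations independent arrival times $U_{ij}\sim\mathrm{Unif}(0,1)$, independent of the data. A \emph{sequential rule} starts with a classifier $\phi_0$ and may replace it after each arrival. An observation arriving at time $u$ is first labeled by the classifier $\phi_{u-}$ in use just before $u$. The new classifier $\phi_u$ can depend in any way on the features, classes, times and predicted labels of the arrivals so far, and on an independent random seed. The output is
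\begin{equation}\label{eq:avg}
\hphi=\int_0^1\phi_u\,du,
\end{equation}
a mixture of $N+1$ classifiers weighted by the gaps between arrival times. Let $e_i$ be the number of class-$i$ observations that were under-classified on arrival.

\begin{theorem}\label{thm:order}
For every sequential rule and all $P_1,\ldots,P_K$, there are independent $\mathrm{Unif}(0,1)$ variables $T_{ij}$, $i\in[m]$, $j\in[n_i]$, on the same probability space, such that almost surely
\[
T_{i(e_i)}\le R_i(\hphi)\le T_{i(e_i+1)}\quad\text{for all }i\in[m].
\]
Here $T_{i(k)}$ is the $k$-th smallest of $T_{i1},\ldots,T_{in_i}$, with $T_{i(0)}=0$ and $T_{i(n_i+1)}=1$.
\end{theorem}

The same relation holds for a fixed continuous score and a threshold. To see why it extends, fill the unit interval from the left at speed $R_i(\phi_u)$ and from the right at speed $1-R_i(\phi_u)$. The two fronts meet at $R_i(\hphi)$. Place each class-$i$ arrival at the left front if it is under-classified, and at the right front otherwise. The learner controls the speeds, but the resulting points form a uniform sample whatever it does. The proof is in Appendix~\ref{app:order}.

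\subsection{The sequential H-NP umbrella algorithm}

Use the ranks of the binary umbrella algorithm,
\[
k_i=\max\{k\in[n_i]:v(k,n_i,\alpha_i)\le\delta_i\},\qquad
v(k,n,t)=\sum_{j=0}^{k-1}\binom nj t^j(1-t)^{n-j}.
\]
They exist when $n_i\ge\log\delta_i/\log(1-\alpha_i)$, which we assume. We treat $k_i$ as a quota of errors. Let $e_i(u)$ count the class-$i$ under-classifications up to time $u$, and let $M_i(u)$ count the class-$i$ observations arriving after $u$. The target level is
\begin{equation}\label{eq:target}
a_i(u)=\min\Big\{1,\ \frac{k_i-e_i(u)}{M_i(u)+1}\Big\}.
\end{equation}
A \emph{base method} $\cA$ is any map from a training set and a vector of target levels to a classifier. Once class $i$ has used its quota, all predicted labels are capped at $i$. The ordering of the classes matters here, because a cap that protects one class cannot increase the under-classification error of another.

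\begin{algorithm}[ht]
\caption{Sequential H-NP umbrella algorithm}\label{alg:main}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{sample; levels $\alpha$; tolerances $\delta$; base method $\cA$.}
$\cD\leftarrow\emptyset$; compute $k_i$ and set $e_i\leftarrow0$, $M_i\leftarrow n_i$ for $i\in[m]$\;
draw the arrival times and sort them as $0=u_0<u_1<\cdots<u_N<u_{N+1}=1$\;
\For{$t=0,\ldots,N$}{
$a_i\leftarrow\min\{1,(k_i-e_i)/(M_i+1)\}$ for $i\in[m]$\;
$c\leftarrow\min(\{i:e_i=k_i\}\cup\{K\})$; $\phi^{(t)}\leftarrow\min\{\cA(\cD,a),c\}$\;
\If{$t<N$}{
let $X$, of class $i$, be the arrival at $u_{t+1}$; draw $\widehat Y\sim\phi^{(t)}(\cdot\mid X)$\;
\lIf{$i<K$}{$e_i\leftarrow e_i+\ind\{\widehat Y>i\}$, $M_i\leftarrow M_i-1$}
add $(X,i)$ to $\cD$\;}}
\Output{$\hphi$, which applies $\phi^{(t)}$ with probability $u_{t+1}-u_t$.}
\end{algorithm}

\begin{theorem}\label{thm:valid}
For every base method and all $P_1,\ldots,P_K$, there are independent variables $B_i\sim\mathrm{Beta}(k_i,n_i+1-k_i)$ such that the output of Algorithm~\ref{alg:main} satisfies, almost surely,
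\begin{equation}\label{eq:beta}
0\le B_i-R_i(\hphi)\le\int_0^1\ind\{a_i(u)=1\}\,du\quad\text{for all }i\in[m].
\end{equation}
In particular, $\IP(R_i(\hphi)>\alpha_i)\le v(k_i,n_i,\alpha_i)\le\delta_i$, and all constraints hold together with probability at least $\prod_i(1-\delta_i)$.
\end{theorem}

\begin{remark}\label{rem:alg}
\begin{enumerate}[label=\alph*)]
\item The minimum sample size now refers to the whole class. For $\alpha_i=\delta_i=0.05$ it is 59, compared with 118 under an even split.
\item Validity requires no accuracy or stability from $\cA$. It may select features, tune a neural network, or search over thresholds, provided that it uses only past arrivals. It may also refit only occasionally.
\item If an independent pilot sample is available, it can be placed in $\cD$ at the start. The theorem then holds conditionally on the pilot sample.
\end{enumerate}
\end{remark}

\subsection{Oracle inequality and asymptotic efficiency}\label{sec:opt}

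To study the remaining error, we consider base methods that solve an estimated H-NP problem. At time $u$, the method forms probability distributions $\tP_{1,u},\ldots,\tP_{K,u}$ from its training set. Let $\tR^c_u$, $\tR_u$ and $\tV_u$ be the corresponding errors and oracle value. The method returns
\begin{equation}\label{eq:base}
\psi_u\in\arg\min\{\tR^c_u(\phi):\phi\in\cC,\ \tR_u(\phi)\le a(u)\},
\end{equation}
where we assume that the minimum is attained. No safety margin is added to the constraints.

For $x\in\mathbb R^m$, let $\|x\|^2=\sum_i\pi_ix_i^2$, with dual norm given by $\|x\|_*^2=\sum_ix_i^2/\pi_i$. Put
\[
\eps(u)=\sup_{\phi\in\cC}\max\big\{|\tR^c_u(\phi)-R^c(\phi)|,\ \|\tR_u(\phi)-R(\phi)\|\big\}.
\]
The base method has \emph{accuracy} $\eta$ if $\eta\ge\sqrt{K/N}$ and $(\E\,\eps(u)^4)^{1/4}\le\eta/\sqrt u$ for all $u\in(0,1)$. Define
\begin{gather*}
L=\sup\{\|\mu\|_*:\mu\text{ is a multiplier at some }a\text{ with }\alpha/4\le a\le\alpha\},\\
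\gamma=\max_{i\in[m]}\sqrt{\frac{3(1+\log(1/\delta_i))}{n_i\alpha_i}},\qquad
\tau=\min_{i\in[m]}\alpha_i\sqrt{\pi_i}.
\end{gather*}
The ratio $\mu_i/\pi_i$ is a marginal cost: the number of additional over-classified patients per under-classification avoided in class $i$. Thus $L$ bounds a weighted root mean square of these costs. It is always finite, since $\mu\cdot a\le1$ gives $L\le4/\tau$. The algorithm uses neither $L$ nor $\eta$.

\begin{theorem}\label{thm:oracle}
There is a universal constant $C$ such that, for all $P_1,\ldots,P_K$, Algorithm~\ref{alg:main} with a base method \eqref{eq:base} of accuracy $\eta$ satisfies
\[
\E\,\cE(\hphi)\le2\gamma+C(1+L)\eta+C\eta^2/\tau^2.
\]
\end{theorem}

We next identify the exact asymptotic cost of error control. Fix $K$, $\cH$, the $P_i$, $\pi$, $\alpha$ and $\delta$, and let $N\to\infty$ with $n_i=\pi_iN$. Let
\[
\dist(\phi,\phi')=\sum_{i=1}^K\pi_i\int\sum_{j=1}^K|\phi(j\mid x)-\phi'(j\mid x)|\,dP_i(x).
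\]
Let $\tG_u$ be $G$ with $(R^c,R)$ replaced by $(\tR^c_u,\tR_u)$. Let $\osc_u(r)$ be the supremum of $|(\tG_u-G)(\phi)-(\tG_u-G)(\phi')|$ over $\phi,\phi'\in\cC$ with $\dist(\phi,\phi')\le r$. We use three conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The multiplier $\lambda$ at $\alpha$ is unique.
\item There is a deterministic classifier $\phi^*$ such that every sequence $\phi_l\in\cC$ with $G(\phi_l)\to0$ satisfies $\dist(\phi_l,\phi^*)\to0$.
\item The base method has accuracy $O(N^{-1/2})$, and $\osc_u(r_N)=o_{\IP}(N^{-1/2})$ for every $u\in(0,1)$ and every sequence $r_N\to0$.
\end{enumerate}
Condition (C1) holds for almost every $\alpha$, because $V$ is convex. Condition (C2) asks that the oracle be identifiable, with no margin exponent. Section~\ref{sec:app} verifies (C3) for two base methods.

Let $\zeta\sim\mathcal N(0,1)$ have distribution function $\Phi$, put $z_i=\Phi^{-1}(1-\delta_i)$, and define
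\[
c^*=\sum_{i=1}^m\lambda_i\sqrt{\frac{\alpha_i(1-\alpha_i)}{\pi_i}}\;\E(z_i+\zeta)_+.
\]

\begin{theorem}\label{thm:eff}
Assume (C1) and (C2).
\begin{enumerate}[label=\alph*)]
\item Under (C3), the output of Algorithm~\ref{alg:main} satisfies $\E\,G(\hphi)=o(N^{-1/2})$, and $\E|R_i(\hphi)-B_i|=O(N^{-1})$ whenever $\lambda_i>0$. Consequently,
\[
R^c(\hphi)=V(\alpha)+\sum_{i=1}^m\lambda_i(\alpha_i-B_i)+o_{\IP}(N^{-1/2})
\quad\text{and}\quad\sqrt N\,\E\,\cE(\hphi)\to c^*.
\]
\item Every sequence of valid procedures with outputs $\check\phi_N\in\cC$ satisfies
\[
\liminf_{N\to\infty}\sqrt N\,\E\,\cE(\check\phi_N)\ge c^*.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[label=\alph*)]
\item The lower bound holds at the fixed distributions $P_i$. A valid procedure cannot improve on $c^*$ even if it was designed with a correct guess of these distributions. To first order, the whole excess risk is the cost of requirement \eqref{eq:valid}.
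\item Suppose that a procedure holds out a fraction $q$ of each class and is valid conditionally on the other observations, whatever their values. Applying the proof of part b) to the held-out observations gives the lower bound $c^*/\sqrt q$. An even split therefore loses a factor of at least $\sqrt2$.
\end{enumerate}
\end{remark}

\section{Application to two base methods}\label{sec:app}

\subsection{Empirical risk minimization and the minimax rate}

The \emph{dimension} of $\cH$ is the Vapnik-Chervonenkis (VC) dimension of the sets $\{(x,i):i\in[m],\ h(x)>i\}$ for $h\in\cH$. Let $\tP_{i,u}$ be the empirical distribution of the class-$i$ training observations, or any fixed distribution if there are none. Then \eqref{eq:base} is a finite linear program over the labelings of the training set.

\begin{proposition}\label{prop:vc}
If $\cH$ has dimension at most $d\ge1$, this base method has accuracy $C\sqrt{(d+K)/N}$ and satisfies (C3). Hence, for all $P_1,\ldots,P_K$,
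\[
\E\,\cE(\hphi)\le2\gamma+C(1+L)\sqrt{\frac{d+K}{N}}+C\,\frac{d+K}{\min_{i\in[m]}n_i\alpha_i^2}.
\]
\end{proposition}

The gain comes from the fact that one classifier cannot overfit every class by the maximal amount. Its vector of estimation errors lies in a ball that is much smaller than the cube given by separate deviation bounds. The updates \eqref{eq:target} compensate only for the errors that actually occur.

The next theorem shows that the first two terms are optimal. It concerns $m$ equally large disease classes and a healthy class that makes up half of the sample.

\begin{theorem}\label{thm:minimax}
Let $n_1=\cdots=n_m=n$ be even and $n_K=mn$, so that $N=2mn$. Let $\alpha_i=\alpha_0\le1/4$, $\delta_i=\delta_0\le1/4$, $d\ge4K$ and $1\le\ell\le\sqrt m$, and put
\[
r^*=\ell\sqrt{\frac dN}+\sqrt{\frac{\log(1/\delta_0)}{n}}.
\]
There are positive constants $c_0,C_0$, depending only on $\alpha_0$, such that the following statements hold when $n\ge C_0(d\log^3n+\log(1/\delta_0))$.
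\begin{enumerate}[label=\alph*)]
\item For every $\cH$ of dimension at most $d$, Algorithm~\ref{alg:main} with empirical risk minimization, using half of each class as a pilot sample, is valid and satisfies $\E\,\cE(\hphi)\le C_0r^*$ whenever $L\le\ell$. If also $n\ge dK/\ell^2$, no pilot sample is needed.
\item There is a class $\cH$ of dimension at most $d$ such that every valid procedure, even one with outputs outside $\cC$, has $\E\,\cE(\hphi)\ge c_0r^*$ for some distributions with $L\le\ell$.
\end{enumerate}
\end{theorem}

For bounded $\ell$, the rate is $\sqrt{(d+K\log(1/\delta_0))/N}$. Once $d\ge K\log(1/\delta_0)$, controlling all $K-1$ errors therefore leaves the usual rate $\sqrt{d/N}$ of unconstrained classification unchanged. In the example used for part b) with $\ell=1$, lowering every level by $t$ raises the oracle value by at least $t/2$. Separate safety margins of order $\sqrt{d/n}$ would thus raise it by an amount of order $\sqrt{dK/N}$.

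\subsection{Plug-in classification for Gaussian features}

The simulations of Wang, Wang, Li and Tong (2024) use $P_i=\mathcal N(\theta_i,I_p)$. Let $\cH$ be unrestricted, and let $\tP_{i,u}$ be the Gaussian distribution centered at the current sample mean of class $i$, or at zero if there are no such observations. The base method applies \eqref{eq:cost} with estimated densities and multipliers.

\begin{proposition}\label{prop:gauss}
If the means $\theta_i$ are distinct, then (C2) holds, and this base method has accuracy $C\sqrt{Kp/N}$ and satisfies (C3).
\end{proposition}

For almost every $\alpha$, Algorithm~\ref{alg:main} is therefore asymptotically efficient relative to the unrestricted oracle. By Theorem~\ref{thm:valid}, it remains valid when the Gaussian model is wrong.

\section{Discussion}

The order statistics guarantee of the Neyman-Pearson umbrella algorithm does not depend on having a fixed score or a held-out sample. With random arrival times, it holds for any learner and for all classes jointly. This leaves the learner free to pursue the H-NP oracle, which it can then approach with the optimal constant and rate.

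The method has costs. Its output is randomized, and the guarantees concern errors averaged over that randomization. Under (C1)--(C3) the output converges to the deterministic oracle, but we do not know whether a natural deterministic method has all the same properties. The optimality results assume $N+1$ calls to the base method, and empirical risk minimization may itself be computationally hard. The exact constant requires a base method with parametric accuracy, and the minimax lower bound concerns one sampling design and a least favorable hypothesis class. We have not studied numerical performance. Extending the efficiency result to slowly converging learners, and Theorem~\ref{thm:order} to noisy severity labels, are natural next problems.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., Beygelzimer, A., Dud\'ik, M., Langford, J. and Wallach, H. (2018). A reductions approach to fair classification. \emph{ICML}.

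Angelopoulos, A. N., Bates, S., Cand\`es, E. J., Jordan, M. I. and Lei, L. (2025). Learn then test: calibrating predictive algorithms to achieve risk control. \emph{Ann. Appl. Statist.}

Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for $K$-fold and progressive cross-validation. \emph{COLT}.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inform. Theory}.

Chamon, L. F. O. and Ribeiro, A. (2020). Probably approximately correct constrained learning. arXiv:2006.05487.

Fraser, D. A. S. (1951). Sequentially determined statistically equivalent blocks. \emph{Ann. Math. Statist.}

Haghtalab, N., Jordan, M. I. and Zhao, E. (2022). On-demand sampling: learning optimally from multiple distributions. \emph{NeurIPS}.

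\emph{How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels}. arXiv:2612.42377.

Huang, Y. (2026). Tightening control in Neyman-Pearson linear classification. arXiv:2607.03590.

Jasin, S. and Kumar, S. (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Math. Oper. Res.}

Joshi, S., Sun, Y., Hassani, H. and Dobriban, E. (2026). MultiRisk: multiple risk control via iterative score thresholding. arXiv:2512.24587.

Kalan, M. M., Deng, Y. and Hamidi, S. (2026). Classification with abstention under class-conditional error constraints. arXiv:2609.22632.

Kalan, M. M. and Kpotufe, S. (2024). Distribution-free rates in Neyman-Pearson classification. arXiv:2402.09560.

Li, X. and Ye, Y. (2022). Online linear programming: dual convergence, new algorithms, and regret bounds. \emph{Oper. Res.}

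Papangelou, F. (1972). Integrability of expected increments of point processes and a related random change of scale. \emph{Trans. Amer. Math. Soc.}

Rigollet, P. and Tong, X. (2011). Neyman-Pearson classification, convexity and stochastic constraints. \emph{J. Mach. Learn. Res.}

Scott, C. (2007). Performance measures for Neyman-Pearson classification. \emph{IEEE Trans. Inform. Theory}.

Scott, C. and Nowak, R. (2005). A Neyman-Pearson approach to statistical learning. \emph{IEEE Trans. Inform. Theory}.

Tian, Y. and Feng, Y. (2025). Neyman-Pearson multi-class classification via cost-sensitive learning. \emph{J. Amer. Statist. Assoc.} arXiv:2111.04597.

Tong, X., Feng, Y. and Li, J. J. (2018). Neyman-Pearson classification algorithms and NP receiver operating characteristics. \emph{Science Advances}.

Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. \emph{Ann. Math. Statist.}

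van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, J., Xia, L., Bao, Z. and Tong, X. (2024). Non-splitting Neyman-Pearson classifiers. \emph{J. Mach. Learn. Res.}

Wang, L., Wang, Y. X. R., Li, J. J. and Tong, X. (2024). Hierarchical Neyman-Pearson classification for prioritizing severe disease categories in COVID-19 patient data. \emph{J. Amer. Statist. Assoc.} arXiv:2210.02197.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. \emph{Ann. Math. Statist.}

Yang, L., Shen, C., Yao, S. and Wang, L. (2026). HNPclassifier: an R package for hierarchical Neyman-Pearson classification. arXiv:2606.13523.

Zhang, Z., Zhan, W., Chen, Y., Du, S. S. and Lee, J. D. (2024). Optimal multi-distribution learning. \emph{COLT}.
\par}

\appendix

\section{Proofs for Section~\ref{sec:method}}

Unless stated otherwise, $C$ is a universal constant whose value may change between occurrences. For a real random variable $Y$, write $\|Y\|_{L^r}=(\E|Y|^r)^{1/r}$.

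\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

Condition on the seed of the rule. Set $R_K\equiv0$, so that class $K$ can be treated like the others. Define
\[
A_i(u)=\int_0^uR_i(\phi_s)\,ds,\qquad
T_{ij}=\begin{cases}A_i(U_{ij}),&\text{if }X_{ij}\text{ is under-classified on arrival},\\
A_i(U_{ij})+1-U_{ij},&\text{otherwise}.\end{cases}
\]
The function $A_i(u)$ is nondecreasing, the function $A_i(u)+1-u$ is nonincreasing, and both equal $R_i(\hphi)$ at $u=1$. Hence the $e_i$ values of the first kind are at most $R_i(\hphi)$, and the other $n_i-e_i$ values are at least $R_i(\hphi)$. This proves the inequalities. It remains to identify the joint law.

Suppose that a rule is started at time $s<1$ from arbitrary values $A_i(s)\in[0,s]$. Suppose also that the outstanding observations, indexed by a set $S$, have independent uniform arrival times on $(s,1)$. For $\nu\in S$ of class $i(\nu)$, let $g_\nu$ be continuous on $[0,1]$. We claim that
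\begin{equation}\label{eq:induct}
(1-s)^{|S|}\,\E\prod_{\nu\in S}g_\nu(T_\nu)
=\prod_{\nu\in S}\int_{A_{i(\nu)}(s)}^{A_{i(\nu)}(s)+1-s}g_\nu(y)\,dy.
\end{equation}
We use induction on $|S|$, simultaneously for all rules and starting states. The empty case is trivial.

Until the first arrival, the classifier is fixed. Let $p_\nu$ be its under-classification error for class $i(\nu)$, and put
\[
l_\nu(u)=A_{i(\nu)}(s)+p_\nu(u-s),\qquad
F_\nu(u)=\int_{l_\nu(u)}^{l_\nu(u)+1-u}g_\nu(y)\,dy.
\]
Then $F_\nu(1)=0$, and
\[
-F_\nu'(u)=p_\nu\,g_\nu(l_\nu(u))+(1-p_\nu)\,g_\nu(l_\nu(u)+1-u).
\]
The right side is the conditional mean of $g_\nu(T_\nu)$ given that $\nu$ arrives first, at time $u$. This first arrival has density $(1-u)^{|S|-1}/(1-s)^{|S|}$.

Condition also on its feature and predicted label. The other features keep their original laws, and their arrival times are independent and uniform on $(u,1)$. By induction, the product over the other observations has conditional mean
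\[
(1-u)^{-(|S|-1)}\prod_{\nu'\ne\nu}F_{\nu'}(u).
\]
This does not depend on the feature or the predicted label just revealed. The left side of \eqref{eq:induct} therefore equals
\[
\sum_{\nu\in S}\int_s^1-F_\nu'(u)\prod_{\nu'\ne\nu}F_{\nu'}(u)\,du=\prod_{\nu\in S}F_\nu(s),
\]
by the product rule. This proves the claim. Taking $s=0$ shows that the $T_{ij}$ are independent and uniform. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

Let $B_i=T_{i(k_i)}$. These variables are independent, have the stated beta laws, and satisfy $\IP(B_i>\alpha_i)=v(k_i,n_i,\alpha_i)$.

The cap ensures that $e_i\le k_i$. If $e_i<k_i$, Theorem~\ref{thm:order} gives $R_i(\hphi)\le B_i$. If $e_i=k_i$, then $A_i$ is constant after the last error, so the value $T_{ij}$ of that error equals $R_i(\hphi)$. Together with the $n_i-k_i$ non-errors, this gives $n_i-k_i+1$ values that are at least $R_i(\hphi)$. Again $R_i(\hphi)\le B_i$, and in this case Theorem~\ref{thm:order} gives equality.

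It remains to bound $B_i-R_i(\hphi)$ when $e_i<k_i$. Let $t$ be the time of the $(n_i+1-k_i)$-th non-error in class $i$. By \eqref{eq:target}, $a_i(u)=1$ exactly when $u\ge t$. Only the $n_i-k_i$ earlier non-errors can have $T_{ij}>A_i(t)+1-t$. Hence $B_i\le A_i(t)+1-t\le R_i(\hphi)+1-t$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

We first describe the motion of the target levels. Write $p_i(u)=R_i(\phi_u)$.

\begin{lemma}\label{lem:motion}
For $0\le u<1$,
\begin{equation}\label{eq:motion}
a_i(u)=a_i(0)+\int_0^u\frac{a_i(s)-p_i(s)}{1-s}\,\ind\{0<a_i(s)<1\}\,ds+Z_i(u),
\end{equation}
where $Z_i$ is a martingale with $\E\sup_{s\le u}Z_i(s)^4\le C/(n_i(1-u))^2$.
\end{lemma}

\begin{proof}
The values 0 and 1 are absorbing for $a_i$. If $0<a_i<1$, then $1\le k_i-e_i\le M_i$. A class-$i$ arrival with error indicator $\xi$ then changes $a_i$ by $(a_i-\xi)/M_i$, where all quantities are evaluated just before the arrival. Such arrivals have intensity $M_i(s-)/(1-s)$, and $\xi$ has conditional mean $p_i(s-)$. Subtracting the compensator gives \eqref{eq:motion}.

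The quadratic variation of $Z_i$ is the sum of its squared jumps, so
\[
[Z_i]_u\le\sum_{l>M_i(u)}l^{-2}\le\frac{2}{M_i(u)+1}.
\]
For $M=M_i(u)\sim\mathrm{Bin}(n_i,1-u)$,
\[
\E\frac1{(M+1)^2}\le\E\frac2{(M+1)(M+2)}\le\frac{2}{(n_i+1)(n_i+2)(1-u)^2}.
\]
The Burkholder-Davis-Gundy inequality, $\E\sup_{s\le u}Z_i(s)^4\le C\,\E[Z_i]_u^2$, completes the proof.
\end{proof}

The next lemma shows that estimating all constraints costs no more than lowering the levels by a single deviation vector. Let $\Omega_u$ be the closure of $\{|\tR_u(\phi)-R(\phi)|:\phi\in\cC\}$. It is compact, and its members have norm at most $\eps(u)$.

\begin{lemma}\label{lem:ball}
Suppose that $b>0$ and $b\ge\Delta$ for all $\Delta\in\Omega_u$. Then $\tV_u(b)\le V(b-\Delta)+\eps(u)$ for some $\Delta\in\Omega_u$.
\end{lemma}

\begin{proof}
Let $\tmu$ be a multiplier of $\tV_u$ at $b$, and let $\Delta$ maximize $\tmu\cdot\Delta$ over $\Omega_u$. For $\phi\in\cC$ with $R(\phi)\le b-\Delta$, inequality \eqref{eq:mult} for the estimated problem gives
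\[
\tV_u(b)\le\tR^c_u(\phi)+\tmu\cdot(\tR_u(\phi)-b)
\le R^c(\phi)+\eps(u)+\tmu\cdot(R(\phi)+\Delta-b).
\]
The last term is nonpositive. Take the infimum over $\phi$.
\end{proof}

We now prove the theorem in three steps.

\textbf{Step 1: violations and initial levels.} Since $\delta_i\le1/2$, the median of $B_i$ is at most $\alpha_i$. A median minimizes mean absolute deviation, so $\E(B_i-\alpha_i)_+\le\sqrt{\operatorname{Var}B_i}\le1/(2\sqrt{n_i})$. Theorem~\ref{thm:valid} and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:viol}
\E\,\lambda\cdot(R(\hphi)-\alpha)_+\le\|\lambda\|_*\sqrt{K/N}\le L\eta.
\end{equation}
Since $R^c\le1$, the theorem follows if $\gamma>1/2$. Assume that $\gamma\le1/2$.

The maximality of $k_i$ gives $\IP(\mathrm{Bin}(n_i,\alpha_i)\le k_i)>\delta_i$. By Chernoff's bound, $k_i\ge n_i\alpha_i-\sqrt{2n_i\alpha_i\log(1/\delta_i)}$. As $a_i(0)=k_i/(n_i+1)$,
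\[
1-\frac{a_i(0)}{\alpha_i}\le\sqrt{\frac{2\log(1/\delta_i)}{n_i\alpha_i}}+\frac1{n_i+1}\le\gamma.
\]
Thus $a(0)\ge\bar a:=(1-\gamma)\alpha\ge\alpha/2$. By convexity, $V(\bar a)\le(1-\gamma)V(\alpha)+\gamma V(0)\le V(\alpha)+\gamma$.

\textbf{Step 2: the risk at one time.} Define
\[
W(u)=\eps(u)+\int_0^u\frac{\eps(s)}{1-s}\,ds+\sup_{s\le u}\|Z(s)\|.
\]
By Lemma~\ref{lem:motion} and Minkowski's inequality in $L^2$, the squared $L^4$ norm of the last term is at most $C\sum_i\pi_i/(n_i(1-u))\le CK/(N(1-u))$. Also $\int_0^us^{-1/2}(1-s)^{-1}ds\le C(1-u)^{-1/2}$. Hence
\begin{equation}\label{eq:W}
\|W(u)\|_{L^4}\le\frac{C\eta}{\sqrt{u(1-u)}}.
\end{equation}
Let $\eps_i(u)=\max_{\Delta\in\Omega_u}\Delta_i$. Call a time $u$ \emph{good} if
\begin{equation}\label{eq:good}
\eps_i(u)+\int_0^u\frac{\eps_i(s)}{1-s}\,ds+|Z_i(u)|\le\frac{\alpha_i}4\quad\text{for all }i\in[m].
\end{equation}
The left side is at most $W(u)/\sqrt{\pi_i}$, so $u$ is good whenever $W(u)\le\tau/4$.

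Capping cannot increase $R$, and $\tR_s(\psi_s)\le a(s)$. Therefore $p(s)\le a(s)+\Delta(s)$, where $\Delta(s)=|\tR_s(\psi_s)-R(\psi_s)|\in\Omega_s$. Set $b=\min\{a(u),\bar a\}$. By \eqref{eq:motion},
\[
0\le\bar a-b\le\int_0^u\frac{\Delta(s)}{1-s}\,ds+|Z(u)|.
\]
At a good time, every $\Delta\in\Omega_u$ thus satisfies $\alpha/4\le b-\Delta\le\alpha$ and $\|\bar a-(b-\Delta)\|\le W(u)$. In particular $a(u)>0$, so no cap is active and $\phi_u=\psi_u$. Apply Lemma~\ref{lem:ball}, and then the subgradient inequality at $b-\Delta$:
\[
R^c(\phi_u)\le\tV_u(b)+\eps(u)\le V(b-\Delta)+2\eps(u)\le V(\bar a)+(L+2)W(u).
\]

\textbf{Step 3: integration.} Use $R^c\le1$ at the other times. Together with \eqref{eq:avg}, \eqref{eq:viol} and \eqref{eq:W}, this gives
\begin{equation}\label{eq:master}
\E\,\cE(\hphi)\le2\gamma+C(1+L)\eta+\int_0^1\IP(u\text{ is not good})\,du.
\end{equation}
By Markov's inequality, the integrand is at most $\min\{1,C\eta^4/(\tau^4u^2(1-u)^2)\}$. Its integral is at most $C\eta^2/\tau^2$. \qed

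\subsection{Proof of Theorem~\ref{thm:eff}}

Here constants may depend on all quantities that stay fixed as $N\to\infty$. Let $S=\{i:\lambda_i>0\}$ and $\sigma_i^2=\alpha_i(1-\alpha_i)$. The binomial central limit theorem gives $k_i=n_i\alpha_i-z_i\sigma_i\sqrt{n_i}+o(\sqrt{n_i})$. Hence $a(0)-\alpha=O(N^{-1/2})$, and
\begin{equation}\label{eq:clt}
\sqrt{n_i}\,(\alpha_i-B_i)/\sigma_i\ \Rightarrow\ z_i+\zeta,
\end{equation}
with bounded second moments.

Choose $\phi^\circ\in\cC$, depending on $N$, with $R(\phi^\circ)\le\alpha$ and $R^c(\phi^\circ)\le V(\alpha)+1/N$. By \eqref{eq:excess}, $G(\phi^\circ)\le1/N$ and $|R_i(\phi^\circ)-\alpha_i|\le C/N$ for $i\in S$. Condition (C2) gives $\dist(\phi^\circ,\phi^*)\to0$, and hence $R_i(\phi^*)=\alpha_i$ for $i\in S$.

\textbf{Step 1: stability of the multipliers.} Call an estimated problem with levels $a$ and estimation error $\eps$ \emph{$\rho$-regular} if $\eps\le\rho$ and
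\begin{equation}\label{eq:regular}
a_i\ge\alpha_i-\rho\quad(i\in[m]),\qquad a_i\le\alpha_i+\rho\quad(i\in S).
\end{equation}
For $\rho\le\min_i\alpha_i/2$, let $\kappa(\rho)$ be the supremum of $\max_i|\tmu_i-\lambda_i|$ over all multipliers $\tmu$ of all $\rho$-regular problems. We claim that $\kappa(\rho)\to0$ as $\rho\to0$.

These multipliers are bounded, because $\tmu\cdot a\le1$. A classifier that is feasible for a $\rho$-regular problem has $R_i\le\alpha_i+C\rho$ for $i\in S$. Since $G\ge0$, it follows that $\tV(a)\ge V(\alpha)-C\rho$. Thus, for every $\phi\in\cC$,
\[
V(\alpha)-C\rho\le\tR^c(\phi)+\tmu\cdot(\tR(\phi)-a)\le R^c(\phi)+\tmu\cdot(R(\phi)-\alpha)+C\rho.
\]
Every limit point of $\tmu$ as $\rho\to0$ is therefore a multiplier at $\alpha$. It equals $\lambda$ by (C1), proving the claim.

Fix $0<\rho_0<\min_i\min\{\alpha_i,1-\alpha_i\}/2$ with $\kappa(\rho_0)<\lambda_i$ for all $i\in S$. By complementary slackness, every solution $\psi$ of a $\rho_0$-regular problem has $\tR_i(\psi)=a_i$ for $i\in S$.

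\textbf{Step 2: the targets stay near $\alpha$.} At all times, $a_i(s)-p_i(s)\ge-C\eps(s)$ for every $i$. While $a(s)$ satisfies \eqref{eq:regular} with $\rho=\rho_0$, no cap is active, and $|a_i(s)-p_i(s)|\le C\eps(s)$ for $i\in S$. This follows from Step~1 if $\eps(s)\le\rho_0$, and from $|a_i-p_i|\le1$ otherwise.

Put $\rho(u)=C(W(u)+N^{-1/2})$ with $C\ge1$ large. By \eqref{eq:motion}, the levels satisfy \eqref{eq:regular} with $\rho=\rho(u)$ up to and including the earlier of $u$ and their first exit from the region defined by $\rho_0$. If $\rho(u)\le\rho_0$, no exit can occur by time $u$, so the problem at that time is $\rho(u)$-regular. In particular, $a_i(u)<1$ for $i\in S$. By \eqref{eq:beta} and \eqref{eq:W}, for $i\in S$,
\[
\E|B_i-R_i(\hphi)|\le\int_0^1\IP(\rho(u)>\rho_0)\,du
\le\int_0^1\min\Big\{1,\frac{C}{N^2u^2(1-u)^2}\Big\}\,du\le\frac CN.
\]

\textbf{Step 3: the Lagrangian gap.} Fix $u\in(0,1)$ and suppose that $\rho=\rho(u)\le\rho_0$. Then $\phi_u=\psi_u$ minimizes $\tR^c_u+\tmu\cdot\tR_u$ over $\cC$, where $\tmu$ is a multiplier of the estimated problem. Therefore
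\[
\tG_u(\psi_u)-\tG_u(\phi^\circ)\le\sum_{i=1}^m(\lambda_i-\tmu_i)\big(\tR_{i,u}(\psi_u)-\tR_{i,u}(\phi^\circ)\big)\le C\kappa(\rho)\rho.
\]
To check the last inequality for $i\in S$, note that both estimated errors are within $C\rho$ of $\alpha_i$. For $i\notin S$, complementary slackness makes the summand equal to $\tmu_i(\tR_{i,u}(\phi^\circ)-a_i(u))\le C\kappa(\rho)\rho$. Consequently,
\begin{equation}\label{eq:gap}
0\le G(\phi_u)\le N^{-1}+C\kappa(\rho)\rho+\osc_u\big(\dist(\phi_u,\phi^\circ)\big).
\end{equation}
Since $\osc_u\le C\eps(u)$, we have $G(\phi_u)\le C\rho(u)$. This last bound also holds when $\rho(u)>\rho_0$, because $G$ is bounded.

Now $\rho(u)=O_{\IP}(N^{-1/2})$, so (C2) gives $\dist(\phi_u,\phi^\circ)\to0$ in probability. Substituting this in \eqref{eq:gap} and using (C3) gives $\sqrt N\,G(\phi_u)\to0$ in probability. By \eqref{eq:W}, its $L^4$ norm is at most $C/\sqrt{u(1-u)}$. Uniform integrability, followed by dominated convergence in $u$, yields
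\[
\sqrt N\,\E\,G(\hphi)=\int_0^1\sqrt N\,\E\,G(\phi_u)\,du\to0.
\]
Part a) follows from this limit, Step~2, \eqref{eq:excess} and \eqref{eq:clt}.

\textbf{Step 4: the lower bound.} We may pass to a subsequence along which $\sqrt N\,\E\,\cE(\check\phi_N)$ tends to its lower limit, and assume that this limit is finite. Since $0\le G\le\cE$, condition (C2) gives $\dist(\check\phi_N,\phi^*)\to0$ in probability.

Fix $i\in S$ and $t>0$. The bounded function $g=(\ind\{\phi^*>i\}-\alpha_i)/\sigma_i$ has mean zero and variance one under $P_i$. For large $N$, replace $P_i$ by $dQ_i=(1+tg/\sqrt{n_i})\,dP_i$, leaving the other classes unchanged. Let $R_i^Q$ denote the resulting error. Under the original sampling law,
\[
R_i^Q(\check\phi_N)=R_i(\check\phi_N)+\frac{t}{\sqrt{n_i}}\big(\sigma_i+o_{\IP}(1)\big).
\]
By validity, the event $\{R_i^Q(\check\phi_N)>\alpha_i\}$ has probability at most $\delta_i$ under the modified law. The log likelihood ratio of the original law to the modified law converges to $\mathcal N(t^2/2,t^2)$ under the former and to $\mathcal N(-t^2/2,t^2)$ under the latter. By the Neyman-Pearson lemma, this event has probability at most $\Phi(t-z_i)+o(1)$ under the original law.

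Put $Y_N=\sqrt{n_i}(\alpha_i-R_i(\check\phi_N))/\sigma_i$. We have shown that $\limsup\IP(Y_N\le y)\le\Phi(t-z_i)$ for $0\le y<t$. Let $t\downarrow y$ and apply Fatou's lemma:
\[
\liminf\E(Y_N)_+\ge\int_0^\infty\big(1-\Phi(y-z_i)\big)\,dy=\E(z_i+\zeta)_+.
\]
Since $\cE\ge\lambda\cdot(\alpha-R)_+$ on $\cC$, summing over $i\in S$ proves part b). \qed

\section{Proofs for Section~\ref{sec:app}}

\subsection{Proofs of Propositions~\ref{prop:vc} and~\ref{prop:gauss}}

We use the following standard inequality. Let $Y_j$ be independent, let the real weights $w_j$ satisfy $\sum_jw_j^2\le\varsigma^2$, and let $A$ range over a class of sets of VC dimension at most $d$. Then, for $t\ge0$,
\begin{equation}\label{eq:vc}
\IP\Big(\sup_A\Big|\sum_jw_j\big(\ind\{Y_j\in A\}-\IP(Y_j\in A)\big)\Big|>(C\sqrt d+t)\varsigma\Big)\le\exp(-2t^2).
\end{equation}
The mean is bounded by symmetrization, Dudley's integral and Haussler's covering bound for the measure with weights proportional to $w_j^2$. The tail follows from the bounded differences inequality. See Boucheron, Lugosi and Massart (2013, Chapters 6 and 13).

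\begin{proof}[Proof of Proposition~\ref{prop:vc}]
Condition on the arrival times. Let $t_i$ be the number of class-$i$ observations available at time $u$, and let $S=\{i\in[K]:t_i\ge un_i/2\}$. By convexity, it suffices to take suprema over $\cH$.

For a Euclidean unit vector $y$, the sum $\sum_{i\in S\cap[m]}y_i\sqrt{\pi_i}\,(\tR_{i,u}(h)-R_i(h))$ has the form in \eqref{eq:vc}. Its squared weights sum to $\sum_iy_i^2\pi_i/t_i\le2/(uN)$. A $1/2$-net of the unit sphere has at most $5^K$ points, and the Euclidean norm is at most twice the maximum inner product with this net. A union bound shows that the classes in $S$ contribute at most $C\sqrt{(d+K)/(uN)}$ to the $L^4$ norm of $\sup_h\|\tR_u(h)-R(h)\|$.

The other classes contribute at most $\sum_i\pi_i\ind\{i\notin S\}$ to the squared norm. By Chernoff's bound,
\begin{equation}\label{eq:few}
\Big\|\sum_i\pi_i\ind\{i\notin S\}\Big\|_{L^2}\le\sum_i\pi_i\exp(-un_i/16)\le\frac{16K}{uN}.
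\end{equation}
Finally,
\[
|\tR^c_u(h)-R^c(h)|^2\le\sum_{i=2}^K\pi_i\big((\tP_{i,u}-P_i)(h>i-1)\big)^2,
\]
and the same argument applies to this sum. This proves the accuracy bound. The displayed inequality in the proposition follows from Theorem~\ref{thm:oracle}.

VC classes of sets and their convex hulls are Donsker classes (van der Vaart and Wellner, 1996, Sections 2.6 and 2.10). Their empirical processes are thus asymptotically equicontinuous in $L^2(P_i)$. The counts $t_i$ are independent of the features, and $t_i/N\to u\pi_i$ in probability. The squared $L^2(P_i)$ distance between the loss functions of $\phi$ and $\phi'$ is at most $\dist(\phi,\phi')/\pi_i$. These facts give (C3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The minimum in \eqref{eq:base} is attained, since for finitely many atomless measures the range of their values on measurable $K$-part partitions is compact (the Dvoretzky-Wald-Wolfowitz form of Lyapunov's theorem).

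Use $t_i$ and $S$ from the preceding proof, and let $D_i$ be the Euclidean error of the estimated mean. The total variation distance between $\tP_{i,u}$ and $P_i$ is at most $\min\{1,D_i\}$, so $\eps(u)^2\le\sum_i\pi_i\min\{1,D_i^2\}$. Given $t_i\ge1$, we have $\|D_i^2\|_{L^2}\le Cp/t_i$. Together with \eqref{eq:few}, this gives the accuracy bound. For bounded $g$, the Cauchy-Schwarz inequality gives
\[
\Big|\int g\,d(\tP_{i,u}-P_i)\Big|\le\|g\|_{L^2(P_i)}\big(\exp(D_i^2)-1\big)^{1/2}.
\]
The last factor is $O_{\IP}(N^{-1/2})$, which proves (C3).

For $j<l$, the coefficient of $f_l$ in $c_l-c_j$ is $-\pi_l\ne0$. Gaussian densities with distinct means are real analytic and linearly independent, so $c_l-c_j$ vanishes only on a null set. Thus \eqref{eq:cost} has a unique minimizer $\phi^*(x)$ for almost every $x$. Since $\inf_{\cC}G=0$,
\[
G(\phi)=\int\sum_j\phi(j\mid x)\big(c_j(x)-c_{\phi^*(x)}(x)\big)\,dx.
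\]
The gap to the second smallest cost is positive almost everywhere. Hence $G(\phi_l)\to0$ implies that $\phi_l(\phi^*(x)\mid x)\to1$ in $P_i$-probability for every $i$. This is (C2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Constants in this subsection may depend on $\alpha_0$.

\textbf{Upper bound.} The assumption on $n$ ensures that the quotas exist. Without a pilot sample, the claim follows from Proposition~\ref{prop:vc}, since $d/n\le C\ell\sqrt{d/N}$ when $n\ge dK/\ell^2$.

With a pilot sample, compute the quotas from the other half of the data. Validity follows from Remark~\ref{rem:alg}c). At every time, at least half of each class is available, so the proof of Proposition~\ref{prop:vc} gives accuracy $C\sqrt{d/N}$. By \eqref{eq:master}, it suffices to show that $\int_0^1\IP(u\text{ is not good})\,du\le C/\sqrt n$.

The constrained classes pass through at most $Kn\le n^2$ empirical distributions, each based on at least $n/2$ independent observations. By \eqref{eq:vc} and a union bound, with probability at least $1-1/n$,
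\[
\sup_{i,u}\eps_i(u)\le C\sqrt{(d+\log n)/n}.
\]
On this event and for $u\le1-1/n$, the first two terms in \eqref{eq:good} sum to at most $C(1+\log n)\sqrt{(d+\log n)/n}$. This is at most $\alpha_0/8$ if $C_0$ is large. Lemma~\ref{lem:motion} also gives
\[
\IP\big(\max_i|Z_i(u)|>\alpha_0/8\big)\le\min\{1,CK/(n(1-u))^2\}.
\]
The required integral is therefore at most $2/n+C\sqrt K/n\le C/\sqrt n$.

\textbf{Construction for the lower bound.} Let $D=d-2m\ge d/2$, and take the feature space $[m]\times[D]\times\{-1,1\}$. For $\omega\in\{-1,1\}^D$ and $S\subseteq[m]$, define
\[
h_{\omega,S}(j,b,s)=\begin{cases}K,&\text{if }j\in S\text{ and }s=\omega_b,\\ j,&\text{otherwise}.\end{cases}
\]
Let $\cH$ consist of these classifiers and their caps. Then $|\cH|\le K2^{D+m}\le2^d$, so its dimension is at most $d$.

Fix $J\in[m]$, $\beta\in(0,1/4]$ and $\omega$. For $j\in[m]$, class $j$ is supported on the points with first coordinate $j$. It is uniform there if $j>J$, while
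\[
P_j(j,b,s)=\frac{1-\beta s\omega_b}{2D}\quad\text{for }j\le J.
\]
Class $K$ is uniform on $[J]\times[D]\times\{-1,1\}$.

For any randomized classifier $\phi$ and $j\le J$, put
\[
x_j=\frac1{2D}\sum_b\phi(K\mid j,b,\omega_b),\qquad y_j=\frac1{2D}\sum_b\phi(K\mid j,b,-\omega_b).
\]
Let $r_j=(1-\beta)x_j+(1+\beta)y_j$ and $\lambda_0=1/(2J(1-\beta))$. Since $\pi_K=1/2$,
\begin{equation}\label{eq:lower}
R_j(\phi)\ge r_j,\qquad
R^c(\phi)\ge\frac12-\frac1{2J}\sum_{j\le J}(x_j+y_j)=\frac12-\lambda_0\sum_{j\le J}(r_j-2\beta y_j).
\end{equation}
For $a\in[0,3/8]^m$, mix the classifiers $h_{\omega,S}$, $S\subseteq[J]$, by including $j$ in $S$ with probability $2a_j/(1-\beta)$. This mixture has $R_j=a_j$ and $y_j=0$ for $j\le J$, has $R_j=0$ for $j>J$, and attains equality in \eqref{eq:lower}. Hence
\[
V(a)=\frac12-\lambda_0\sum_{j\le J}a_j\quad\text{on }[0,3/8]^m.
\]
The multiplier is therefore unique for $\alpha/4\le a\le\alpha$. Since $\pi_j=1/(2m)$, we have $L=\lambda_0\sqrt{2mJ}\le\sqrt{m/J}$. By \eqref{eq:excess} and \eqref{eq:lower}, every classifier satisfies
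\begin{equation}\label{eq:Gamma}
\cE(\phi)\ge\frac1{2J}\sum_{j\le J}\Gamma_j,\qquad\text{where }\Gamma_j=(\alpha_0-r_j)_++2\beta y_j.
\end{equation}

\textbf{The term involving $d$.} We use Assouad's method. Take
\[
J=\lceil m/\ell^2\rceil\le2m/\ell^2,\qquad \beta=\frac{\alpha_0}{2}\sqrt{\frac{D}{Jn}}.
\]
Then $L\le\ell$ and $\beta\le1/4$. Since $r_j\le x_j+2y_j$,
\[
\Gamma_j\ge\frac\beta2(\alpha_0-r_j)+2\beta y_j\ge\frac\beta2\big(\alpha_0-(x_j-y_j)\big).
\]
If two values of $\omega$ differ in one coordinate, the Kullback-Leibler divergence between the laws of the data is
\[
\frac{Jn\beta}{D}\log\frac{1+\beta}{1-\beta}\le\frac{8Jn\beta^2}{3D}=\frac{2\alpha_0^2}{3}.
\]
By Pinsker's inequality, their total variation distance is at most $\alpha_0$. Draw $\omega$ uniformly. Every statistic $g$ with $|g|\le1$ then satisfies $\E(\omega_bg)\le\alpha_0$. For the output $\hphi$ of any procedure, it follows that
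\[
\E(x_j-y_j)=\frac1{2D}\sum_b\E\Big[\omega_b\big(\hphi(K\mid j,b,1)-\hphi(K\mid j,b,-1)\big)\Big]\le\frac{\alpha_0}2.
\]
By \eqref{eq:Gamma}, some $\omega$ has
\[
\E\,\cE(\hphi)\ge\frac{\beta\alpha_0}8\ge\frac{\alpha_0^2}{16}\,\ell\sqrt{\frac d{2N}}.
\]

\textbf{The term involving $\delta_0$.} Take $J=m$, $\beta=1/4$ and any $\omega$, so that $L\le1\le\ell$. Let $t=\sqrt{\log(1/\delta_0)/(8n)}\le1/4$. Fix $j$, and form an alternative model by replacing $\beta$ with $1/4-t$ in class $j$ alone.

On the event $A=\{\Gamma_j<t\alpha_0/4\}$, we have $y_j\le\alpha_0/8$ and $r_j>\alpha_0-t\alpha_0/4\ge15\alpha_0/16$. Since $r_j=\frac34(x_j-y_j)+2y_j$, this implies $x_j-y_j\ge\alpha_0/2$. The class-$j$ error under the alternative is then at least $r_j+t(x_j-y_j)>\alpha_0$. By validity, $A$ has probability at most $\delta_0$ under the alternative.

The Kullback-Leibler divergence of the original law from the alternative is $n$ times that of $\mathrm{Bernoulli}(3/8)$ from $\mathrm{Bernoulli}(3/8+t/2)$. It is at most $2nt^2=\frac14\log(1/\delta_0)$. The data processing inequality gives
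\[
\IP(A)\log(1/\delta_0)\le\tfrac14\log(1/\delta_0)+\log2.
\]
As $\delta_0\le1/4$, we obtain $\IP(A)\le3/4$. Thus $\E\,\Gamma_j\ge t\alpha_0/16$ for every $j$, and \eqref{eq:Gamma} gives $\E\,\cE(\hphi)\ge t\alpha_0/32$.

Both constructions use the same class $\cH$. The larger of the two lower bounds is at least $c_0r^*$, which proves part b). \qed

\end{document}
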